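\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\T{\top}
\def\F{\mathrm{F}}
\def\G{\mathcal{G}}
\def\Op{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Discontinuous transitions in neural collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the unconstrained features model with mean squared error loss, increasing the bias regularization moves the optimal class means continuously from a simplex equiangular tight frame towards an orthogonal frame. We show that the assumption behind this picture, a feature dimension $d$ at least equal to the number of classes $K$, cannot be lowered even by one. For label smoothing and $d<K$, the transition becomes a jump, surrounded by a window of spurious local minima that we determine exactly. For every $1\leqslant d<K$, we then construct encodings with at least $K$ distinct local minimum values, whose optimal classifier jumps at least $K-1$ times, each time by almost a right angle. For balanced data, these encodings are small perturbations of label smoothing. Finally, we prove that $K$ is the exact maximal number of local minimum values when $d=1$.
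\end{abstract}

\begin{IEEEkeywords}
Neural collapse, Class encoding, Loss landscape
\end{IEEEkeywords}

\section{Introduction}

Neural collapse (NC) describes the geometry reached by a deep classifier whose training continues after all samples are correctly classified \cite{Papyan}. The last-hidden-layer features of each class merge into one point, and the $K$ points, once centered, form a simplex equiangular tight frame (ETF).

Much of the theory relies on the \emph{unconstrained features model} (UFM) \cite{Mixon,Fang}, which treats the $d$-dimensional features as free variables. Its global minimizers were described for balanced \cite{Zhu,Zhou,Tirer} and imbalanced data \cite{Liu}, and its local minimizers were shown to be global when $d$ is large enough \cite{Zhu,Zhou}. Problems with many classes have also drawn attention to the regime $d<K$ \cite{Jiang}.

For the mean squared error (MSE) loss, the final classifier's bias matters. With one-hot labels, the class means form a simplex ETF if the bias is free and an orthogonal frame (OF) if it is absent \cite{Tirer}. Building on \cite{Zhou}, Massion, Makhlouf and Massart \cite{MMM} connect these two cases by a continuous path of shifted simplex ETFs (SSETFs), indexed by the bias regularization $\lambda_b$. They also study arbitrary encodings, and conjecture that the SSETF encodings, which include label smoothing \cite{Szegedy}, are those that produce SSETF features on balanced data. Their work assumes $d\geqslant K$.

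This assumption may look removable. A simplex ETF fits in dimension $K-1$, and for one-hot labels and $d=K-1$ it is optimal for every $\lambda_b$ \cite[Theorem 3.1]{Zhou}. Moreover, at both ends of the path (free bias and no bias), the UFM reduces to quadratically regularized principal component analysis, which has no spurious local minima for any labels and any $d$ \cite{Udell}.

In this paper, we show that for every $d<K$, both continuity and the benign landscape fail between these two ends. We find all local minimizers for invertible SSETF encodings. One-hot labels turn out to be a borderline case, as any amount of smoothing creates a jump. Our main result, Theorem \ref{thm:main}, gives encodings with $K-1$ jumps and $K$ local minimum values, even when a single dimension is missing.

Non-global minima are known in other regularized linear models. They were exhibited for deep linear networks in \cite{Taghvaei,Mehta}. Closest to our setting, \cite{Ouyang,McRae} construct spurious second-order critical points of factorized nuclear-norm problems by designing the quadratic loss. Here, the loss is that of the UFM and only the labels are chosen. To our knowledge, the jumps caused by the bias and the counts of local minima given below are new.

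Section \ref{sec:prelim} introduces the model and two reductions. Section \ref{sec:jumps} treats SSETF encodings and then arbitrary labels, and Section \ref{sec:sharp} addresses sharpness.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of \cite{MMM}. There are $K\geqslant2$ classes of sizes $n_1,\dots,n_K\geqslant1$, and $N$ samples in total. The columns of $\bar Y\in\R^{K\times K}$ encode the classes, and $Y=\bar YC$, where $C\in\{0,1\}^{K\times N}$ assigns samples to classes. The UFM minimizes
\begin{align*}
f(W,H,b)={}&\frac1{2N}\|WH+b1_N^\T-Y\|_\F^2+\frac{\lambda_W}2\|W\|_\F^2\\
&+\frac{\lambda_H}2\|H\|_\F^2+\frac{\lambda_b}2\|b\|_2^2
\end{align*}
over $W\in\R^{K\times d}$, $H\in\R^{d\times N}$ and $b\in\R^K$, with $\lambda_W,\lambda_H,\lambda_b>0$. A local minimizer is \emph{spurious} if it is not global. We count \emph{local minimum values}, i.e., values of $f$ at local minimizers, so that symmetric copies are counted once.

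\begin{definition}[SSETF encoding \cite{MMM}]\label{def:ssetf}
An SSETF encoding is a matrix $\bar Y=\alpha Q(I_K-\beta1_K1_K^\T/K)$, with $Q$ orthogonal, $\alpha>0$ and $\beta\in\R$. We write $\mu:=\alpha|1-\beta|$ for its singular value along $1_K$.
\end{definition}

Class means $\bar H\in\R^{d\times K}$ form a \emph{simplex ETF} if $\bar H^\T\bar H$ is a positive multiple of $I_K-1_K1_K^\T/K$. Property $\mathcal{NC}2$ asks this of the centered class means.

Let $n:=N/K$, $D:=CC^\T$, $c:=K\sqrt{n\lambda_W\lambda_H}$, and
\begin{gather*}
\kappa:=1+\frac1{\lambda_b},\quad q:=\frac{D^{1/2}1_K}{\sqrt N},\quad T:=I+(\kappa-1)qq^\T,\\
X:=\frac1{c\sqrt n}\bar YD^{1/2}T^{-1/2},\qquad A:=X^\T X.
\end{gather*}
Note that $q$ is a unit vector. We will repeatedly eliminate a block of variables in which the objective is a positive definite quadratic. The optimal block depends continuously on the other variables, so this operation preserves local minimizers, global minimizers and their values.

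\begin{lemma}\label{lem:reduce}
The local (resp.\ global) minimizers of $f$ are the triples
\begin{gather*}
W=\sqrt{N\lambda_H}\,U,\qquad H=\bar HC,\qquad b=\frac{(Y-WH)1_N}{N(1+\lambda_b)},
\end{gather*}
where $\bar H=\sqrt{N\lambda_W}\,VT^{1/2}D^{-1/2}$ and $(U,V)$ is a local (resp.\ global) minimizer of
\[
L(U,V):=\|UV-X\|_\F^2+\|U\|_\F^2+\tr(VTV^\T).
\]
At these points, $f=\frac12N\lambda_W\lambda_HL$.
\end{lemma}
\begin{proof}
For fixed $W$, the minimizer in $(H,b)$ is unique, hence invariant under permutations within a class. Thus $f$ and its restriction to $H=\bar HC$ reduce to the same function of $W$, and they have the same local minimizers. With $Z=(W\bar H-\bar Y)D^{1/2}$, the terms involving $b$ sum to
\[
\tfrac1{2N}\|Z+\sqrt Nbq^\T\|_\F^2+\tfrac{\lambda_b}2\|b\|_2^2.
\]
As in \cite{MMM}, they are minimized by the stated $b$, with value $\frac1{2N}\|ZT^{-1/2}\|_\F^2$. It remains to substitute $U$ and $V$, using $c\sqrt n=N\sqrt{\lambda_W\lambda_H}$.
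\end{proof}

Eliminating $U=XV^\T(I+VV^\T)^{-1}$ turns $L$ into $\tr A-g(V^\T V)$, where
\[
g(G):=\tr A-\tr\big(A(I+G)^{-1}\big)-\tr(TG).
\]
If $\bar Y$ is invertible, then $g$ is strictly concave on $\{G\succeq0\}$ and tends to $-\infty$ at infinity. Let $\G_{d,K}$ be the set of orthogonal projectors of rank $d$ in $\R^K$, with the spectral norm distance. This distance is the sine of the largest principal angle between the two ranges. For $P\in\G_{d,K}$, let $G(P)$ maximize $g$ on the cone $\{G\succeq0:G=PGP\}$, and set $\Gamma(P):=g(G(P))$. By uniqueness, both depend continuously on $P$. We write $A_P$ and $T_P$ for the compressions of $A$ and $T$ to the range of $P$.

\begin{lemma}\label{lem:grass}
Let $\bar Y$ be invertible and $1\leqslant d\leqslant K$.
\begin{itemize}
\item[(a)] If $(U,V)$ is a local (resp.\ global) minimizer of $L$, then every $P\in\G_{d,K}$ with $VP=V$ is a local (resp.\ global) maximizer of $\Gamma$, and $V^\T V=G(P)$. Conversely, if $P$ is a local maximizer of $\Gamma$ and $G(P)$ has rank $d$, then every $V$ with $V^\T V=G(P)$ gives a local minimizer of $L$, of value $\tr A-\Gamma(P)$.
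\item[(b)] If $A_P\succ T_P$, then $G(P)$ has rank $d$ and
\[
\Gamma(P)=\tr A_P+\tr T_P-2\tr\big(T_P^{1/2}A_PT_P^{1/2}\big)^{1/2}.
\]
\item[(c)] If $A_P$ and $T_P$ are diagonal in a common orthonormal basis, with entries $a_i$ and $\tau_i$, then so is $G(P)$, with entries $(\sqrt{a_i/\tau_i}-1)_+$, and $\Gamma(P)=\sum_i(\sqrt{a_i}-\sqrt{\tau_i})_+^2$.
\end{itemize}
\end{lemma}
\begin{proof}
If $V_k^\T V_k\to V^\T V$, then a subsequence of $V_k$ converges to $QV$ for some orthogonal $Q$, and along it $Q^\T V_k\to V$. Hence, a local minimizer of $L$ gives a local maximizer $V^\T V$ of $g$ among positive semidefinite matrices of rank at most $d$. Concavity yields $V^\T V=G(P)$, and the continuity of $G(\cdot)$ shows that $P$ is a local maximizer of $\Gamma$. The global statement is immediate. The converse holds because the row space of $V$ varies continuously near a matrix of rank $d$.

On the range of $P$, the gradient of $g$ is $(I+G)^{-1}A_P(I+G)^{-1}-T_P$. In case (b), it vanishes for
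\[
I+G=T_P^{-1/2}\big(T_P^{1/2}A_PT_P^{1/2}\big)^{1/2}T_P^{-1/2},
\]
and $G\succ0$ by monotonicity of the matrix square root. In case (c), the gradient at the stated $G$ is negative semidefinite and orthogonal to $G$. In both cases $G$ is optimal by concavity, and substitution gives $\Gamma(P)$.
\end{proof}

The expression in (b) is the classical squared Bures--Wasserstein distance \cite{Bhatia} between $A_P$ and $T_P$. When $d\geqslant K$, every $G\succeq0$ is admissible. For an invertible encoding, the argument above then shows that the UFM has a single local minimizer up to orthogonal transformations of the features, and that it varies continuously with $\lambda_b$.

\section{From one jump to $K-1$ jumps: the role of bias}\label{sec:jumps}

\subsection{SSETF encodings and balanced data}

When $d<K$, the mean label $\bar y:=\bar Y1_K/K$ competes with the centered labels for a feature dimension. This leads to two kinds of configurations, with $H=\bar HC$ and $W$ optimal given $(H,b)$. Let $\theta:=\sqrt{\lambda_W/(n\lambda_H)}$, and let $\Pi_r$ denote any orthogonal projector of rank $r$ with $\Pi_r1_K=0$.
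\begin{itemize}
\item \emph{Centered configurations} have
\[
\bar H^\T\bar H=\theta(\alpha-c)\Pi_d,\qquad b=\frac{\bar y}{1+\lambda_b}.
\]
\item \emph{Shifted configurations} have $b=c\bar y/(\mu\lambda_b)$ and
\[
\bar H^\T\bar H=\theta(\alpha-c)\Pi_{d-1}+\theta(\mu-c\kappa)\frac{1_K1_K^\T}K.
\]
\end{itemize}

\begin{theorem}\label{thm:ssetf}
Let the data be balanced, let $1\leqslant d<K$, and let $\bar Y$ be an SSETF encoding with $\alpha>c$ and $\mu>0$. If $\mu\leqslant\alpha$, the local minimizers of $f$ are the centered configurations, and they are all global.

If $\mu>\alpha$, define $\lambda_-$, $\lambda_*$ and $\lambda_+$ as the values of $\lambda_b$ solving, respectively,
\begin{align}
\kappa(\alpha^2+c\mu)&=\mu^2+c\mu,\label{eq:minus}\\
c\kappa+(\alpha-c)\sqrt\kappa&=\mu,\label{eq:star}\\
\alpha\kappa\big(\alpha+c(\kappa-1)\big)&=\mu^2.\label{eq:plus}
\end{align}
Then $0<\lambda_-<\lambda_*<\lambda_+<\infty$, and:
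\begin{itemize}
\item centered configurations are local minimizers if and only if $\lambda_b<\lambda_+$, and global ones if and only if $\lambda_b\leqslant\lambda_*$;
\item shifted configurations are local minimizers if and only if $\lambda_b>\lambda_-$, and global ones if and only if $\lambda_b\geqslant\lambda_*$;
\item there are no other local minimizers.
\end{itemize}
\end{theorem}
\begin{proof}
Set $a=\alpha/c>1$ and $m=\mu/c$, so that $A=a^2I+(m^2/\kappa-a^2)qq^\T$. Let $t=q^\T Pq$. The matrices $A_P$ and $T_P$ commute. They have the pair of eigenvalues $(a^2,1)$ with multiplicity $d-1$, and one more pair
\[
a_t=a^2(1-t)+m^2t/\kappa,\qquad\tau_t=1+(\kappa-1)t,
\]
with eigenvector $Pq$ if $t>0$. By Lemma \ref{lem:grass}(c), $\Gamma(P)=(d-1)(a-1)^2+\psi(t)$, where
\[
\psi(t)=(\sqrt{a_t}-\sqrt{\tau_t})_+^2=\max_{z\geqslant0}\Big(\frac z{1+z}a_t-z\tau_t\Big).
\]
As a maximum of affine functions, $\psi$ is convex.

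If $\psi(t)=0$, then $G(P)$ has rank $d-1$ and annihilates $q$. Its range lies in that of some $P'\in\G_{d,K}$ with $P'q=0$, and $G(P')$ has rank $d$. By Lemma \ref{lem:grass}(a), $G(P)$ does not come from a local minimizer.

If $\psi(t)>0$, then $G(P)$ has rank $d$. Small rotations of $P$ realize all nearby values of $t$ in $[0,1]$, so $G(P)$ gives a local minimizer exactly when $t$ is a local maximizer of $\psi$. Now, $\psi$ is not a positive constant on any interval, since this would make $\sqrt{\tau_t}$ affine. By convexity, the only possibilities are $t=0$ with $\psi'(0)<0$, and $t=1$ with $\psi'(1)>0$.

In these two cases $Gq=zq$, with $z=0$ and $z=m/\kappa-1$ respectively. Lemma \ref{lem:reduce} gives $\bar H^\T\bar H=\theta cT^{1/2}GT^{1/2}$. Since $UV=XG(I+G)^{-1}$, it also gives $b=\bar y/((1+\lambda_b)(1+z))$. These are the centered and shifted configurations. We compute
\begin{align*}
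\psi(0)&=(a-1)^2,\qquad\psi(1)=(m-\kappa)_+^2/\kappa,\\
\psi'(0)&=\frac{a-1}{a\kappa}\big[m^2-a\kappa(a+\kappa-1)\big],\\
\psi'(1)&=\frac{(m-\kappa)_+}{m\kappa}\big[m^2+m-\kappa(a^2+m)\big],
\end{align*}
and note that the last bracket is positive only if $\kappa<m$.

If $m\leqslant a$, both brackets are negative, which proves the first claim. If $m>a$, the left-hand sides of \eqref{eq:minus}--\eqref{eq:plus} increase to infinity with $\kappa$, and they are smaller than the right-hand sides at $\kappa=1$. The three thresholds are therefore well defined, and the equivalences follow from the formulas above. Finally, both endpoints are global maximizers of $\psi$ at $\lambda_*$, hence local ones, so $\lambda_-<\lambda_*<\lambda_+$.
\end{proof}

For $d=K-1$, centered configurations are simplex ETFs. Shifted ones have rank $K-2$ after centering, so they violate $\mathcal{NC}2$. Some even merge two classes, as we may choose $\Pi_{d-1}(e_1-e_2)=0$. Thus, the simplex ETF is a \emph{spurious} local minimizer for $\lambda_*<\lambda_b<\lambda_+$, and the implication from SSETF labels to $\mathcal{NC}2$ anticipated in \cite{MMM} cannot extend to $d=K-1$.

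One-hot labels have $\mu=\alpha$. The smoothed labels $\bar Y^\delta=(1-\delta)I_K+\delta1_K1_K^\T/K$ have $\mu=1>\alpha=1-\delta$, so a jump occurs for every $0<\delta<1-c$. For mild smoothing, it requires a large $\lambda_b$: with $\delta=c=0.1$, the thresholds are about $4.79$, $4.81$ and $4.83$. For the $\pm1$ encoding $2I_K-1_K1_K^\T$, we have $\alpha=2$ and $\mu=K-2$. With $K=1000$ and $c=0.01$, the thresholds are about $1.4\cdot10^{-5}$, $1.9\cdot10^{-5}$ and $1.4\cdot10^{-4}$, which are ordinary weight decay values.

\subsection{Arbitrary labels}

We now split this jump into $K-1$ jumps. The next definition describes the desired behavior in a form that survives perturbations.

\begin{definition}[Cascade]\label{def:cascade}
Fix $\rho\in(0,1)$. A family of functions $F_h$ on $\G_{d,K}$, jointly continuous in $(P,h)$, has a \emph{cascade of length $k$ and gap $\rho$} if there are $h_1<\dots<h_k$ and nonempty open sets $\Op_1,\dots,\Op_k$, at mutual distances larger than $\rho$, such that:
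\begin{itemize}
\item[(C1)] for every $h\in[h_1,h_k]$, all maximizers of $F_h$ over the closure $\overline{\Op_j}$ lie in $\Op_j$, and all global maximizers lie in $\bigcup_j\Op_j$;
\item[(C2)] for $h=h_j$, the $k$ numbers $\max_{\overline{\Op_i}}F_h$ are distinct, and the largest is the one with $i=j$.
\end{itemize}
\end{definition}

These conditions are strict inequalities between maxima over compact sets, for a compact set of parameters. They therefore persist under uniformly small continuous perturbations of $F$, and under small changes of the $h_j$.

The following construction uses a tridiagonal matrix whose couplings decrease rapidly, so that each coordinate acts at its own scale. This device is reminiscent of Wilson's chain for impurity models \cite{Wilson}.

\begin{proposition}\label{prop:cascade}
Let $1\leqslant d<K$ and $\rho\in(0,1)$, and let $\varphi\in C^2([0,1])$ satisfy $\varphi''>0$. There is a symmetric matrix $S$ such that
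\[
F_h(P)=\tr(SP)+\varphi(P_{11})+hP_{11}
\]
has a cascade of length $K$ and gap $\rho$ on $\G_{d,K}$.
\end{proposition}
\begin{proof}
We use induction on $K$, for all $d$ and $\varphi$ at once. Up to terms independent of $P$, the substitution $P\mapsto I-P$ replaces $(d,\varphi(t),S,h)$ by $(K-d,\varphi(1-t),-S,-h)$. We may thus assume $d\leqslant K-2$ when $K\geqslant3$. By absorbing a linear function into $S_{11}$, adding a constant and rescaling, we may also assume
\[
\varphi(0)=\varphi(1)=0,\qquad\varphi(t)=-t+ut^2+o(t^2),
\]
with $u>0$. In particular, $\varphi<0$ on $(0,1)$. We write $t=P_{11}$.

For $K=2$, take $S=0$, $\Op_1=\{t<\eta\}$ and $\Op_2=\{t>1-\eta\}$ with $0<2\eta<1-\rho$, and take $h_2=-h_1>0$ small.

\emph{Step 1: construction for $K\geqslant3$.} Identify $\G':=\{P:t=0\}$ with $\G_{d,K-1}$. By induction, there is a symmetric $S'$ with zero first row such that
\[
F'_h(P):=\tr(S'P)+uP_{22}^2+hP_{22}
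\]
has a cascade on $\G'$, with parameters $h_1<\dots<h_{K-1}$ and sets $\Op'_j$. Choose $h_K>h_{K-1}$ so close that (C1) holds up to $h_K$ and the $K-1$ maxima are still distinct at $h_K$. Changing $S'_{22}$ translates all the $h_j$ and leaves the sets $\Op_j'$ unchanged. We fix this translation in Step 2.

For $t<1$, let $\pi(P)\in\G'$ project onto the subspace obtained from the range of $P$ by setting the first coordinate to zero. The map $\pi$ is continuous and equals the identity on $\G'$. Define
\begin{align*}
\Op_j&=\{t<\eta,\ \pi(P)\in\Op'_j\}\quad(j<K),\\
\Op_K&=\{t>1-\eta\}.
\end{align*}
We fix $\eta\in(0,1/2)$ so small that these sets are at mutual distances larger than $\rho$, and that $\varphi(t)+t\leqslant t/4$ on $[0,\eta]$. For small $\varepsilon>0$, let
\[
S=\varepsilon(e_1e_2^\T+e_2e_1^\T)-\varepsilon^2e_2e_2^\T+\varepsilon^4S',
\]
and write $\Psi_h:=F_{\varepsilon^2h}$. It suffices to show that $\Psi$ has a cascade. All estimates below are uniform in $P$ and in bounded $h$.

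\emph{Step 2: the region $t\geqslant\eta$.} Let $m_\varepsilon$ be the maximum over this region of
\begin{equation}\label{eq:aux}
\varphi(t)+2\varepsilon P_{12}-\varepsilon^2P_{22}.
\end{equation}
By convexity, $\varphi(t)\leqslant-\chi(1-t)$ on $[\eta,1]$ for some $\chi>0$. Moreover, $P^2=P$ gives $P_{12}^2\leqslant1-t$. Hence $m_\varepsilon\leqslant\varepsilon^2/\chi$, while the choice $t=1$ shows that $m_\varepsilon\geqslant-\varepsilon^2$. We restrict $\varepsilon$ to a sequence tending to zero along which $-m_\varepsilon/\varepsilon^2$ has a limit $h_*$. This limit does not involve $S'$, so we can choose the translation such that
\[
h_{K-1}<h_*<h_K.
\]
Both \eqref{eq:aux} and $\Psi_h$ converge uniformly to $\varphi(t)$. Their maximizers over the region therefore satisfy $t\to1$, and eventually lie in $\Op_K$. Since the two functions differ by $\varepsilon^2ht+O(\varepsilon^4)$, we get
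\begin{equation}\label{eq:outer}
\max_{\overline{\Op_K}}\Psi_h=\max_{t\geqslant\eta}\Psi_h=\varepsilon^2\big(h-h_*+o(1)\big).
\end{equation}

\emph{Step 3: the region $t\leqslant\eta$.} With $w=\|P(e_1-\varepsilon e_2)\|_2$, we have the identity
\begin{equation}\label{eq:square}
\Psi_h(P)=-w^2+\big(\varphi(t)+t\big)+\varepsilon^2ht+\varepsilon^4\tr(S'P).
\end{equation}
Given $P'\in\G'$, let $P$ project onto $\{v+\varepsilon v_2e_1:P'v=v\}$. Then $\pi(P)=P'$, $w=0$ and $t=\varepsilon^2P_{22}$, so
\begin{equation}\label{eq:lower}
\varepsilon^{-4}\Psi_h(P)=F'_h(P')+o(1).
\end{equation}

Conversely, suppose that $t\leqslant\eta$ and $\Psi_h(P)\geqslant-R\varepsilon^4$ for a fixed $R$. Since $t\leqslant2w^2+2\varepsilon^2$, identity \eqref{eq:square} gives
\[
\Psi_h(P)\leqslant-w^2+t/3+O(\varepsilon^4)\leqslant-w^2/3+O(\varepsilon^2).
\]
Thus $w=O(\varepsilon)$ and $t=O(\varepsilon^2)$. A second use of \eqref{eq:square} now gives $w=O(\varepsilon^2)$, and consequently $t=\varepsilon^2P_{22}+O(\varepsilon^3)$. It follows that
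\begin{equation}\label{eq:upper}
\varepsilon^{-4}\Psi_h(P)\leqslant F'_h(\pi(P))+o(1).
\end{equation}

By \eqref{eq:lower}, this applies to every maximizer $P$ of $\Psi_h$ over $\overline{\Op_j}$, for $j<K$. Such a maximizer has $t<\eta$, and $\pi(P)$ maximizes $F'_h$ over $\overline{\Op'_j}$ up to $o(1)$. Condition (C1) for $F'$ then forces $P\in\Op_j$, and
\begin{equation}\label{eq:inner}
\max_{\overline{\Op_j}}\Psi_h=\varepsilon^4\Big(\max_{\overline{\Op'_j}}F'_h+o(1)\Big).
\end{equation}
In the same way, all maximizers over $\{t\leqslant\eta\}$ lie in $\bigcup_{j<K}\Op_j$.

Steps 2 and 3 establish (C1). The value \eqref{eq:outer} has exact order $\varepsilon^2$ at each $h_j$. It is negative for $j<K$ and positive for $j=K$. Together with \eqref{eq:inner} and the choice of $h_1,\dots,h_K$, this gives (C2) for small $\varepsilon$.
\end{proof}

The family in Proposition \ref{prop:cascade} is a limit of the UFM for small weight decay, in which $h$ plays the role of $\lambda_b$.

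\begin{theorem}\label{thm:main}
Fix $1\leqslant d<K$, arbitrary class sizes, $\bar\lambda>0$ and $\rho\in(0,1)$. There are matrices $\bar Y_0$ and $E$ such that, for every sufficiently small $c>0$, the UFM with encoding $\bar Y=(I+cE)\bar Y_0$ admits values $\lambda_1<\dots<\lambda_K$, all equal to $\bar\lambda+O(c)$, with the following properties.
\begin{itemize}
\item For each $\lambda_b=\lambda_j$, $f$ has at least $K$ distinct local minimum values.
\item However a global minimizer is selected for each $\lambda_b$, the column space of $W^*$ jumps in each of the $K-1$ intervals $(\lambda_j,\lambda_{j+1})$. More precisely, the interval contains a point in every neighborhood of which two selected column spaces are at distance larger than $\rho$.
\end{itemize}
For balanced data, $\bar Y_0$ is the label smoothing matrix $\bar Y^\delta$ with $(1-\delta)^2=\bar\lambda/(1+\bar\lambda)$.
\end{theorem}
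\begin{proof}
Let $\bar\kappa$ and $\bar T$ be the values of $\kappa$ and $T$ at $\bar\lambda$. Apply Proposition \ref{prop:cascade} in an orthonormal basis whose first vector is $q$, with a gap $\rho'\in(\rho,1)$ and
\[
\varphi(t)=-2\sqrt{1+t/\bar\lambda}.
\]
With the resulting $S$, set
\[
\bar Y_0=\sqrt{n/\bar\kappa}\;\bar T^{1/2}D^{-1/2},\qquad E=\sqrt{\bar\kappa}\,S/2.
\]
For balanced data, $\bar Y_0=\bar\kappa^{-1/2}(I-qq^\T)+qq^\T=\bar Y^\delta$.

Let $a=1/(c\sqrt{\bar\kappa})$, and parametrize $\lambda_b$ by $\kappa=\bar\kappa/(1+h/a)$ for $h\in[h_1,h_K]$. For small $c$, this defines an increasing function $\lambda_b=\bar\lambda+O(c)$ of $h$. Let $\lambda_j$ be its value at $h_j$. We have $T=\bar T+O(1/a)$ and
\begin{align*}
X&=a\Big(I+\frac S{2a}\Big)\Big(I+\big(\sqrt{1+h/a}-1\big)qq^\T\Big),\\
A&=a^2I+a(S+hqq^\T)+O(1).
\end{align*}
For large $a$, $\bar Y$ is invertible and $A\succ T$, so Lemma \ref{lem:grass}(b) applies to every $P$. The eigenvalues of $\bar T_P$ are $1$, with multiplicity $d-1$, and $1+q^\T Pq/\bar\lambda$. Hence, uniformly in $P$ and $h$,
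\begin{align*}
\Gamma(P)&=da^2+a\tr\big((S+hqq^\T)P\big)-2a\tr\bar T_P^{1/2}+O(1)\\
&=da^2-2a(d-1)+a\big(F_h(P)+O(1/a)\big).
\end{align*}
Thus $\Gamma$ inherits the cascade of $F$ when $c$ is small. Its maximizers over the $K$ sets $\Op_i$ are local maximizers, and the first claim follows from (C2) and Lemmas \ref{lem:reduce} and \ref{lem:grass}(a).

By (C1), the projector $P$ of a selected global minimizer lies in exactly one set $\Op_i$. By (C2), the index $i$ equals $j$ near $\lambda_j$ and $j+1$ near $\lambda_{j+1}$. It therefore fails to be locally constant at some point of $(\lambda_j,\lambda_{j+1})$. Finally, the column space of $W^*$ is the image of the range of $P$ under $X/a=I+O(c)$. Different indices thus give column spaces at distance at least $\rho'-O(c)>\rho$.
\end{proof}

Since $L$ depends on $\bar Y$ and $c$ only through $\bar Y/c$, rescaling the encoding gives such examples for any prescribed $\lambda_W$ and $\lambda_H$. For balanced data, taking $\bar\lambda$ large and then $c$ small places the encoding arbitrarily close to one-hot labels, which have no spurious local minimizer by Theorem \ref{thm:ssetf}.

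\section{Sharpness for one-dimensional features}\label{sec:sharp}

We show here that the number $K$ in Theorem \ref{thm:main} cannot be increased when $d=1$, and we give extremal encodings in closed form. Write $U=\sqrt\sigma\,u$, with $\sigma\geqslant0$ and $\|u\|_2=1$. Eliminating $V$ turns $L$ into $\tr A-u^\T\Phi(\sigma)u$, where
\[
\Phi(\sigma)=\frac\sigma{1+\sigma}\Sigma+\frac\sigma{\kappa+\sigma}xx^\T-\sigma I,
\]
with $\Sigma=X(I-qq^\T)X^\T$ and $x=Xq$.

\subsection{An upper bound for every encoding}

We use the secular equation of a rank-one update \cite{Golub} and two classical forms of Descartes' rule of signs \cite[Part V, Chapter 1]{PS}. A nonzero real combination of $k$ distinct exponentials has at most $k-1$ real zeros. The Laplace transform of a nonzero continuous function has, where it converges, no more real zeros than the function has sign changes.

\begin{theorem}\label{thm:upper}
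For $d=1$, any encoding, any class sizes and any $\lambda_W,\lambda_H,\lambda_b>0$, the UFM has at most $K$ local minimum values. Likewise, $\|W\|_\F$ takes at most $K$ values on local minimizers.
\end{theorem}
\begin{proof}
For fixed $u$, the function $u^\T\Phi(\sigma)u$ is either strictly concave or equal to $-\sigma$. If $U=0$ is a local maximizer, all these functions are strictly decreasing, and there is no other local maximizer. Otherwise, every local maximizer has $\sigma>0$, and $u$ is a leading eigenvector of $\Phi(\sigma)$. Its value is then determined by $\sigma$, so it suffices to count the possible $\sigma$.

Let $\mathcal C=\operatorname{span}\{x,\Sigma x,\Sigma^2x,\dots\}$ and $p=\dim\mathcal C$. Both $\mathcal C$ and $\mathcal C^\perp$ are invariant under every $\Phi(\sigma)$.

Suppose first that $u\notin\mathcal C$, which requires $p<K$. Every leading unit eigenvector $v$ close to $u$ also gives a local maximizer, so $v^\T\Phi'(\sigma)v=0$. This quadratic identity extends to the whole leading eigenspace, and in particular to the component of $u$ in $\mathcal C^\perp$. Hence $(1+\sigma)^2$ is the largest eigenvalue of $\Sigma$ on $\mathcal C^\perp$. This case contributes at most one value of $\sigma$.

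Suppose now that $u\in\mathcal C$, and restrict all matrices to $\mathcal C$. The function $r(\xi)=x^\T(\xi I-\Sigma)^{-1}x$ has $p$ simple real poles with positive residues. Let $s$ be the largest. The equation $r=1$ has $p$ simple real solutions, exactly one of which, say $\ell$, exceeds $s$. The largest eigenvalue of $\Phi(\sigma)$ is simple and equals $\nu=\frac\sigma{1+\sigma}\xi-\sigma$, where $\xi\in(s,\ell)$ solves
\[
r(\xi)=\frac{\kappa+\sigma}{1+\sigma}.
\]
The associated eigenvector depends continuously on $\sigma$, and $\sigma\mapsto\xi$ is a diffeomorphism onto an open subinterval of $(s,\ell)$. Thus $\xi$ is a local maximizer of
\[
\nu=\frac{(\kappa-r(\xi))\,\xi}{\kappa-1}-\frac{\kappa-1}{r(\xi)-1}+1.
\]
This rational function has a simple pole at infinity and at most $2p$ other poles, which are simple, real and outside $(s,\ell)$. One of them is $\ell$. In the variable $\zeta=(\xi-s)/(\ell-\xi)\in(0,\infty)$, it therefore reads
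\[
\nu=c_0+c_1\zeta+\sum_{i=1}^{2p}\frac{\gamma_i}{\zeta+\zeta_i},
\]
with distinct $\zeta_i\geqslant0$ and coefficients $\gamma_i$ that are not all zero. By the rule of signs,
\[
\frac{d^2\nu}{d\zeta^2}=\int_0^\infty e^{-\zeta y}\,y^2\sum_{i=1}^{2p}\gamma_ie^{-\zeta_iy}\,dy
\]
has at most $2p-1$ positive zeros, so $\nu$ has at most $2p$ critical points. Two local maxima are separated by a local minimum, so there are at most $p$ local maxima. The two cases together give at most $K$ values of $\sigma$.
\end{proof}

\subsection{Explicit extremal encodings}

The bound on the number of norms is attained even by global minimizers, and without any limiting argument.

\begin{proposition}\label{prop:explicit}
Let $d=1$, and let $1=\sigma_0<\sigma_1<\dots<\sigma_{K-1}$ satisfy $\prod_i\sigma_i^2=\kappa$. For any class sizes and any $\lambda_W,\lambda_H>0$, there is an encoding for which the values of $\|W^*\|_\F^2/(N\lambda_H)$ on global minimizers are exactly $\sigma_0,\dots,\sigma_{K-1}$.
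\end{proposition}
\begin{proof}
Consider the Blaschke product
\[
B(\sigma)=\prod_{i=1}^{K-1}\Big(\frac{\sigma-\sigma_i}{\sigma_i\sigma-1}\Big)^2,
\]
which satisfies $B(0)=\kappa$ and $B(\infty)=1/\kappa$. Its modulus is larger than one inside the unit circle and smaller than one outside. On the circle, $|B|=1$ and
\[
\frac{\omega B'(\omega)}{B(\omega)}=-2\sum_{i\geqslant1}\frac{\sigma_i^2-1}{|\omega-\sigma_i|^2}<0.
\]
The solutions $\omega$ of $B=1$ are therefore simple, and they consist of $\pm1$ and $K-2$ conjugate pairs on the circle. With $\tau_\omega=-1/(\omega B'(\omega))>0$, we have
\begin{equation}\label{eq:herglotz}
\frac{1+B(\sigma)}{1-B(\sigma)}=\sum_\omega\tau_\omega\frac{\sigma+\omega}{\sigma-\omega}.
\end{equation}
Indeed, both sides have the same poles and residues, and each takes opposite values at $0$ and $\infty$. In particular, $\sum_\omega\tau_\omega=(\kappa+1)/(\kappa-1)$.

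Let $s_\omega=|1+\omega|^2$ and
\[
r(\xi)=\frac{\kappa-1}2\sum_\omega\tau_\omega\frac{4-s_\omega}{\xi-s_\omega}.
\]
Set $\xi=(1+\sigma)^2/\sigma$. After multiplication by $\frac{\sigma-1}{\sigma+1}$ and averaging of conjugate terms, the right-hand side of \eqref{eq:herglotz} becomes $\sum_\omega\tau_\omega\frac{\xi-4}{\xi-s_\omega}$. Rearranging gives
\begin{equation}\label{eq:defect}
\frac{\kappa+\sigma}{1+\sigma}-r(\xi)=(\kappa-1)\,\frac{\sigma-1}{\sigma+1}\,\frac{B(\sigma)}{1-B(\sigma)}.
\end{equation}
For $\sigma>0$, the right-hand side, extended by continuity, is nonnegative and vanishes exactly at $\sigma_1,\dots,\sigma_{K-1}$.

Let $\Sigma$ be diagonal, with the $K$ distinct values $s_\omega$ as entries, decreasing from $4$ to $0$. Choose $x$ such that $x^\T(\xi I-\Sigma)^{-1}x=r(\xi)$. Its first entry is zero. As $\Sigma$ has rank $K-1$, the pair $(\Sigma,x)$ comes from some $X$, hence from some encoding. Now,
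\[
I-\Phi(\sigma)=\frac\sigma{1+\sigma}\Big(\xi I-\Sigma-\frac{1+\sigma}{\kappa+\sigma}xx^\T\Big).
\]
The first coordinate decouples, and $\xi-4\geqslant0$ vanishes only at $\sigma=1$. On the other coordinates, $\xi I-\Sigma\succ0$. By \eqref{eq:defect}, the corresponding block of $I-\Phi(\sigma)$ is positive semidefinite, and it is singular exactly at $\sigma_1,\dots,\sigma_{K-1}$. The maximum of $u^\T\Phi(\sigma)u$ is thus $1$, and it is attained exactly at the stated values of $\sigma$.
\end{proof}

\section{Conclusion}

The condition $d\geqslant K$ is the exact threshold for the UFM with MSE loss to have a continuous regularization path and a benign landscape for all invertible encodings. Below it, label smoothing already produces a jump and spurious minima, and small perturbations of it produce $K-1$ jumps and $K$ local minimum values. The jumps in Theorem \ref{thm:main} are large, but its multiscale construction gives no quantitative lower bound on the loss differences between the minima. We proved that $K$ is the maximal number of local minimum values for $d=1$. Whether this holds for $2\leqslant d<K$, and whether more than $K-1$ jumps can occur, remain open.

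\end{document}
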